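# Where should forward and reverse trajectories meet? Adaptive transition density estimation and a square-root law

Claude

*Autonomous unpublished manuscript*

The forward–reverse estimator of a transition density joins all simulated trajectories at one time. We let the meeting time depend on the pair being joined and determine, for an arbitrary Markov chain, the sample size that the best such rule needs. An unbiased estimator without tuning parameters attains this size up to a factor depending only on the number of time steps and the required accuracy. For diffusions with small additive noise it estimates a density $p$ from $p^{-1/2+o(1)}$ trajectories. The exponent $1/2$ is optimal for every drift, whereas the best common meeting time may need almost $p^{-1}$ trajectories.

*Keywords:* forward and reverse diffusion; multiple importance sampling; oracle inequality; rare events; transition density

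## 1. Introduction

Let $X$ solve the Itô equation

$$dX=a(s,X)\,ds+\sigma(s,X)\,dW(s),\qquad X(0)=x\in\mathbb R^d,\tag{1.1}$$

with smooth bounded coefficients and uniformly elliptic $\sigma\sigma^{\mathrm T}$, and let $p$ be the density of $X(T)$ at a given point $y$. Milstein, Schoenmakers and Spokoiny (2004) estimate $p$ from $N$ forward trajectories started at $x$ and $M$ weighted reverse trajectories started at $y$. All are stopped at a time $t^*$, and a kernel is averaged over the $NM$ pairs of end points. For $N=M$ and $d<4$ the mean square error is asymptotically $D(t^*)/N$, and their Remark 6.4 recommends choosing $t^*$ by trial runs.

If the transition is rare, $D(t^*)/p^2$ is enormous for every $t^*$. Nothing, however, obliges all pairs to meet at the same time. We therefore ask: *where should a given pair meet, and how small a density can then be estimated?*

We answer this for any Markov chain with $n$ steps and computable one-step densities, such as the Euler scheme for (1.1). Each pair should meet where its two halves have few other partners in a pilot sample. The resulting estimator is unbiased. If any meeting rule, even one designed with full knowledge of the chain, attains relative error $\eta$, ours attains $20\eta$ with $O(\eta^{-3}n^2\log n)$ times as many trajectories. The constant is universal, and no regularity is assumed. For diffusions with small additive noise, the critical sample sizes are given by $NM=p^{-1+o(1)}$.

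The extensions of the forward–reverse method to Markov chains (Milstein *et al.* 2007) and to conditional diffusions (Bayer and Schoenmakers 2014) keep a common meeting time. Path-dependent weights for the possible junctions come from bidirectional path tracing. Veach and Guibas (1995) proved that their balance heuristic is nearly optimal for independent samples, but this does not cover the reuse of each trajectory in many pairs. Weights allowing for reuse were proposed by Popov *et al.* (2015), Nabata *et al.* (2020) and Grittmann *et al.* (2021). Those of Nabata *et al.* contain estimated normalizing factors and are the closest precursor of ours. We know of no optimality guarantee for a data-driven rule in this setting.

Chatterjee and Diaconis (2018) determined the sample size for importance sampling from one proposal, and we use their truncation argument. On graphs, Lofgren *et al.* (2014) and Banerjee and Lofgren (2015) obtain square-root savings by letting random walks meet the frontier of a deterministic local search. That search enumerates neighbours, so their bounds involve vertex degrees. Here both sides are sampled and the state space is arbitrary.

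Section 2 introduces meeting rules. Section 3 shows in an example why a common meeting time is wasteful, and Section 4 defines the estimator. Section 5 proves the general upper and lower bounds, from which Section 6 derives the square-root law. Section 7 treats small-noise diffusions, including the discretization error and a lower bound for all estimators based on the trajectories. Section 8 discusses computational cost.

## 2. Forward–reverse representations with a variable meeting time

Let $X_0=x,X_1,\dots,X_n$ be a Markov chain with one-step densities $k_j(z,z')$, $0\le j<n$, relative to a $\sigma$-finite measure. Write $r_j$ for the density of $X_j$, and $h_j(z)$ for the density of $X_n$ at $y$ given $X_j=z$. Until Section 7 the target is

$$p=r_n(y)=h_0(x)\in(0,\infty).$$

The *bridge law* $B$ on paths $\omega=(z_0,\dots,z_n)$ with $z_0=x$, $z_n=y$ has density $p^{-1}\prod_jk_j(z_j,z_{j+1})$.

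A reverse chain starts at $Y_n=y$ and draws $Y_j$ from a density $q_j(Y_{j+1},\cdot)$, for $j=n-1,\dots,1$. We require only that $q_j(z',z)>0$ whenever $k_j(z,z')>0$. Its weights are

$$\mathcal Y_j(\omega)=\prod_{m=j}^{n-1}\frac{k_m(z_m,z_{m+1})}{q_m(z_{m+1},z_m)},\qquad \mathcal Y_n=1.$$

Throughout, $0/0=0$. For two paths and $0\le j<n$, put

$$\omega\oplus_j\omega'=(z_0,\dots,z_j,z'_{j+1},\dots,z'_n),\qquad V_j(\omega,\omega')=k_j(z_j,z'_{j+1})\,\mathcal Y_{j+1}(\omega').$$

**Lemma 2.1.** *For independent forward and reverse trajectories $X,Y$ and measurable $f\ge0$,*

$$\mathrm E\,[V_j(X,Y)f(X\oplus_jY)]=p\,\mathrm E_Bf.\tag{2.1}$$

*Moreover, $\mathrm E(V_j\mid X)=h_j(X_j)$ and $\mathrm E(V_j\mid Y)=r_{j+1}(Y_{j+1})\mathcal Y_{j+1}(Y)$.*

*Proof.* Multiplying the joint density of $X_1,\dots,X_j,Y_{j+1},\dots,Y_{n-1}$ by $V_j$ cancels the factors $q_m$ and leaves $\prod_mk_m$. Integrate over all variables, over the reverse variables, or over the forward variables. □

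A *meeting rule* is a family of functions $w_j(\omega)\ge0$, $0\le j<n$, with $\sum_jw_j=1$. It may be random, provided it is independent of the samples to which it is applied. Given independent trajectories $X^1,\dots,X^N$ and $Y^1,\dots,Y^M$, with $N,M\ge2$, and a bounded $f$, define

$$\hat p_w[f]=\frac1{NM}\sum_{i=1}^N\sum_{l=1}^M\sum_{j=0}^{n-1}V_j(X^i,Y^l)\,(w_jf)(X^i\oplus_jY^l),\qquad \hat p_w=\hat p_w[1].\tag{2.2}$$

By (2.1), $\mathrm E\hat p_w[f]=p\,\mathrm E_Bf$. Taking $w_j\equiv1$ for a single $j$ gives the classical forward–reverse estimator, with the one-step density as its kernel. The case $j=n-1$ is pure forward estimation.

For the average $\bar Z$ of a function $Z(X,Y)$ over the $NM$ pairs, we shall use the standard identity

$$NM\operatorname{var}\bar Z=\operatorname{var}Z+(M-1)\operatorname{var}\mathrm E(Z\mid X)+(N-1)\operatorname{var}\mathrm E(Z\mid Y).\tag{2.3}$$

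## 3. Explicit analysis of a common meeting time for Brownian motion

Take $X=\sqrt\varepsilon W$ on a uniform grid in $[0,1]$, with $d=1$ and $y\ne0$. The reverse chain is also Brownian, $\mathcal Y\equiv1$, and $p=(2\pi\varepsilon)^{-1/2}e^{-y^2/(2\varepsilon)}$. A Gaussian integration gives

$$\frac{\mathrm E\,h_j(X_j)^2}{p^2}=\frac1{\sqrt{1-s^2}}\exp\Big(\frac{y^2s}{\varepsilon(1+s)}\Big),\qquad s=\frac jn.\tag{3.1}$$

The same formula holds for $r_{j+1}(Y_{j+1})$ with $s=1-(j+1)/n$. One of these two values of $s$ is at least $1/2-1/(2n)$. By (2.3), as $\varepsilon\to0$ and $n\to\infty$, every common meeting time with $N=M$ has relative variance at least $p^{-2/3+o(1)}/N$.

At $s=1/2$ the expectation in (3.1) is dominated by positions near $2y/3$, although the bridge passes near $y/2$. The variance thus comes from forward trajectories that have run too far ahead. They should have been joined earlier, where $r$ and $h$ are comparable. The estimator below reduces $p^{-2/3}$ to $p^{-1/2}$.

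## 4. Transition density estimation based on an adaptive meeting rule

The three terms in (2.3) suggest defining the *load* of a path at time $j$ by

$$\ell_j(\omega)=\frac{h_j(z_j)}N+\frac{r_{j+1}(z_{j+1})\mathcal Y_{j+1}(\omega)}M+\frac{V_j(\omega,\omega)}{NM}.\tag{4.1}$$

It is positive and finite $B$-almost surely. Put

$$L=\Big(\sum_j\ell_j^{-1}\Big)^{-1},\qquad R=\frac1p\min_j\ell_j,$$

so that $L\le pR$.

The first two terms of (4.1) are unknown. Draw an independent pilot sample $\tilde X^1,\dots,\tilde X^N,\tilde Y^1,\dots,\tilde Y^M$ and set

$$H_j(\omega)=\sum_lV_j(\omega,\tilde Y^l),\qquad H'_j(\omega)=\sum_iV_j(\tilde X^i,\omega),$$

$$\hat\ell_j(\omega)=\frac{H_j(\omega)+H_j'(\omega)+V_j(\omega,\omega)}{NM},\qquad \hat L=\Big(\sum_j\hat\ell_j^{-1}\Big)^{-1},\qquad \hat w_j=\frac{\hat L}{\hat\ell_j}.\tag{4.2}$$

Our estimator is $\hat p=\hat p_{\hat w}$. Omitting $H_j$ and $H_j'$ would give the balance heuristic.

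Lemma 2.1 shows that $\mathrm E\hat\ell_j(\omega)=\ell_j(\omega)$. Nevertheless $\hat\ell_j$ may typically be far below $\ell_j$, since estimating $h_j$ can be as hard as estimating $p$. The analysis therefore cannot rely on consistency of the pilot estimates.

## 5. Accuracy analysis for an arbitrary chain

With the pilot sample held fixed, define

$$G_j(\omega)=M\,\mathrm E_Y\frac{V_j(\omega,Y)}{H_j(\omega)+V_j(\omega,Y)},\qquad G'_j(\omega)=N\,\mathrm E_X\frac{V_j(X,\omega)}{H'_j(\omega)+V_j(X,\omega)}.$$

**Lemma 5.1.** *Conditionally on the pilot sample,*

$$\operatorname{var}\hat p[f]\le np\,\mathrm E_B\Big[f^2\hat L\,\big(1+\max_jG_j+\max_jG'_j\big)\Big].$$

*Proof.* Let $Z_j=V_j\hat w_jf$, where $V_j=V_j(X,Y)$ and functions of a path are evaluated at $X\oplus_jY$. At this path,

$$NM\hat\ell_j=H_j(X)+H'_j(Y)+V_j,\qquad \hat w_j^2\hat\ell_j=\hat w_j\hat L.$$

The Cauchy–Schwarz inequality gives

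$$\{\mathrm E(Z_j\mid X)\}^2\le \mathrm E(V_j\hat w_j^2\hat\ell_jf^2\mid X)\,\mathrm E(V_j/\hat\ell_j\mid X)\le \mathrm E(V_j\hat w_j\hat Lf^2\mid X)\,NG_j(X).$$

Since $G_j(X)=G_j(X\oplus_jY)$, identity (2.1) yields

$$N^{-1}\mathrm E\{\mathrm E(Z_j\mid X)\}^2\le p\,\mathrm E_B[\hat w_j\hat Lf^2G_j].$$

In the same way,

$$M^{-1}\mathrm E\{\mathrm E(Z_j\mid Y)\}^2\le p\,\mathrm E_B[\hat w_j\hat Lf^2G'_j].$$

Finally, $V_j\le NM\hat\ell_j$ implies $(NM)^{-1}\mathrm EZ_j^2\le p\,\mathrm E_B[\hat w_j\hat Lf^2]$. Now use (2.3), the inequality $\operatorname{var}\sum_j\bar Z_j\le n\sum_j\operatorname{var}\bar Z_j$, and $\sum_j\hat w_j=1$. □

The next lemma controls $G_j$ and $G'_j$ whatever the distribution of $V_j$.

**Lemma 5.2.** *Let $\xi,\xi_1,\dots,\xi_{M-1}$ be independent, identically distributed and non-negative, with $M\ge2$. Put $g(s)=M\,\mathrm E[\xi/(s+\xi)]$. Then*

$$\mathrm P\{g(\xi_1+\dots+\xi_{M-1})>u\}\le e^{1-u/2},\qquad u>0.$$

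*The maximum of $n$ variables of this form, however dependent, has mean at most $4+2\log n$.*

*Proof.* The function $g$ is continuous and non-increasing on $[0,\infty)$, and tends to zero. The event is empty if $u\ge g(0)$. Otherwise choose $s>0$ with $g(s)=u$. The event then implies $\sum_l\xi_l<s$. Since $e^{-v}\le(1+v)^{-1}$ for $v\ge0$,

$$\mathrm P\Big\{\sum_l\xi_l<s\Big\}\le e\,(\mathrm Ee^{-\xi/s})^{M-1}\le e\,(1-u/M)^{M-1}\le e^{1-u/2}.$$

The last assertion follows by integrating $\min(1,ne^{1-u/2})$. □

**Theorem 5.1.** *Let $c_n=n(9+4\log n)$. For every forward chain, every reverse chain and every bounded $f$, the estimator $\hat p[f]$ is unbiased for $p\,\mathrm E_Bf$, and*

$$\operatorname{var}\hat p[f]\le c_n\,p\,\mathrm E_B[f^2L]\le c_n\,p^2\,\mathrm E_B[f^2R].\tag{5.1}$$

*Moreover, for every $\lambda>0$,*

$$\mathrm E\,|\hat p/p-1|\le2B(R>\lambda)+\sqrt{c_n\lambda}.\tag{5.2}$$

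*Proof.* The conditional mean does not depend on the pilot sample, so it suffices to average Lemma 5.1 over that sample. Fix $\omega$ and put $v_j=L/\ell_j$. Since $\sum_jv_j=1$, the Cauchy–Schwarz inequality gives

$$\hat L\le\sum_jv_j^2\hat\ell_j.$$

The right side has mean $L$. It is a sum of non-negative terms, each depending on at most one pilot trajectory.

Let $\Theta$ be one of these terms. Delete one reverse pilot trajectory, choosing the one on which $\Theta$ depends if there is one. The deletion can only increase each $G_j$, and it makes all of them independent of $\Theta$. Lemma 5.2 therefore gives

$$\mathrm E\,[\Theta\max_jG_j]\le(4+2\log n)\,\mathrm E\Theta.$$

Deleting a forward trajectory gives the same bound for $G'_j$. Summing over $\Theta$ and integrating over $\omega$ proves (5.1).

For (5.2), take $f=1_{\{R\le\lambda\}}$. Then $\hat p[f]$ has standard deviation at most $p\sqrt{c_n\lambda}$. The non-negative variable $\hat p[1-f]$ has mean $pB(R>\lambda)$, so its mean absolute deviation is at most twice that. □

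The leading term of (5.2) cannot be avoided.

**Theorem 5.2.** *For every meeting rule $w$ and every $\lambda>0$,*

$$\mathrm E\,|\hat p_w/p-1|\ge2B(R>\lambda)-18n/\lambda.\tag{5.3}$$

*Proof.* Let $\mathcal E$ be the event that, for some $i,l,j$, one of the quantities

$$\frac{h_j(X^i_j)}N,\qquad\frac{r_{j+1}(Y^l_{j+1})\mathcal Y_{j+1}(Y^l)}M,\qquad\frac{V_j(X^i,Y^l)}{NM}$$

exceeds $\lambda p/3$. Each numerator has mean $p$. For each $j$ there are $N$, $M$ and $NM$ quantities of the three kinds. Markov's inequality gives $\mathrm P(\mathcal E)\le9n/\lambda$.

Outside $\mathcal E$, every path contributing to (2.2) has $R\le\lambda$. Hence

$$(1-\hat p_w/p)^+\ge1-\hat p_w[1_{\{R\le\lambda\}}]/p-1_{\mathcal E}.$$

The right side has mean at least $B(R>\lambda)-9n/\lambda$. By unbiasedness, the mean absolute error is twice the mean of the left side. □

**Corollary 5.1.** *Suppose that some meeting rule has $\mathrm E|\hat p_w/p-1|\le\eta$ with sample sizes $N,M$. Then $\mathrm E|\hat p/p-1|\le20\eta$ with sample sizes $KN,KM$, for every integer $K\ge nc_n\eta^{-3}$.*

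*Proof.* With $\lambda=n/\eta$, (5.3) gives $2B(R>\lambda)\le19\eta$. Multiplying the sample sizes by $K$ divides $R$ by at least $K$. Apply (5.2) at level $\lambda/K$. □

*Remark 5.1.* These bounds determine the effect of dimension for product chains. Take $d$ independent copies of a fixed chain, with $N=M=e^{\mu d+o(d)}$. For one copy, let $K_j,K_j',K_j''$ be the bridge means of $\log(h_j/p)$, $\log(r_{j+1}\mathcal Y_{j+1}/p)$ and $\log(V_j/p)$, assumed finite. Put

$$\mu^*=\min_j\max(K_j,\,K'_j,\,K''_j/2).$$

By the law of large numbers, $\hat p/p\to1$ in $L^1$ if $\mu>\mu^*$, and no rule is consistent if $\mu<\mu^*$.

For the Gaussian random walk with $x=y$, we have $K_j=\frac12\{-\log(1-j/n)-j/n\}$, $K'_j=K_{n-1-j}$ and $K''_j=K_{n-1}$. For $n\ge4$, taking $j=\lfloor n/2\rfloor$ gives $\mu^*=K_{n-1}/2$. Pure forward estimation has exponent $K_{n-1}$, so the exponent is exactly halved.

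## 6. The square-root law

Let $\pi_j=r_jh_j/p$, $0<j<n$, be the marginal densities of the bridge.

**Theorem 6.1.** *Suppose that, $B$-almost surely, all $V_j(\omega,\omega)$ and all $\pi_j(z_j)\mathcal Y_j(\omega)$ are at most $\Lambda$. Put $Q=\Lambda/(NMp)$. Then*

$$\frac{\operatorname{var}\hat p}{p^2}\le c_n\Big(\frac1N+\frac1M+2\sqrt Q+Q\Big).\tag{6.1}$$

*Proof.* Write the first two terms of $\ell_j/p$ as $\alpha_j$ and $\beta_j$. The third is at most $Q$. We have $\alpha_0=1/N$, $\beta_{n-1}=1/M$ and

$$\alpha_j\beta_{j-1}=\frac{\pi_j(z_j)\mathcal Y_j}{NMp}\le Q,\qquad0<j<n.$$

Let $j$ be the first index with $\beta_j\le\sqrt Q$, or $n-1$ if there is none. Then $\beta_j\le\max(\sqrt Q,1/M)$. Either $j=0$ or $\beta_{j-1}>\sqrt Q$, so $\alpha_j\le\max(\sqrt Q,1/N)$. This bounds $R$, and (5.1) applies. □

*Remark 6.1.* For a doubly stochastic chain on a countable set, take $q_j(z',z)=k_j(z,z')$. Then $\Lambda=1$. Thus $O(\eta^{-2}p^{-1/2}n\log n)$ trajectories give relative error $\eta$ for every pair $x,y$, with no dependence on degrees, mixing times or the number of states.

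Next we bound $\Lambda$ for Gaussian steps. Let $\varphi_v$ be the $\mathcal N(0,vI)$ density and $\kappa=\varphi_v(0)$. Suppose that

$$k_j(z,z')=\varphi_v(z'-F_j(z)),\qquad Y_j=F_j^{-1}(Y_{j+1}-\sqrt v\,\zeta_j),\tag{6.2}$$

where the $\zeta_j$ are independent standard normal vectors and the $F_j$ are $C^1$ diffeomorphisms with Lipschitz constant at most 2. Then $\mathcal Y_j=\prod_{m\ge j}|\det DF_m(z_m)|^{-1}$.

**Lemma 6.1.** *If all $\mathcal Y_j\le\bar w$, one may take*

$$\Lambda=C_d\,\kappa\bar w^2b^{d/2},\qquad b=1+\log(\kappa/p).$$

*Proof.* Let $f=\int\varphi_v(\cdot-m)\,\rho(dm)$, where $\rho$ has mass in $(0,1]$. Write $\langle\cdot\rangle$ for the mean under $\varphi_v(z-m)\rho(dm)/f(z)$. Jensen's inequality, used twice, gives

$$|\nabla\log f(z)|^2\le\frac{\langle|z-m|^2\rangle}{v^2}\le\frac2v\log\big\langle e^{|z-m|^2/(2v)}\big\rangle\le\frac2v\log\frac\kappa{f(z)}.$$

Hence $\{\log(\kappa/f)\}^{1/2}$ has Lipschitz constant at most $(2v)^{-1/2}$.

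The function $r_j$ is such a mixture, and $h_j/\bar w$ is such a mixture composed with $F_j$. Therefore

$$\pi_j=\kappa^2\bar w\,p^{-1}e^{-U^2},$$

where $U\ge0$ has Lipschitz constant at most $2/\sqrt v$. Note that $b\ge1$, because $p\le\kappa$.

If $\pi_j(z)\ge\kappa\bar w$, then $U(z)^2\le b$. It follows that $\pi_j\ge e^{-3}\pi_j(z)$ on the ball of radius $\frac12\sqrt{v/b}$ about $z$. Since $\pi_j$ integrates to one, $\pi_j(z)\le C_d\kappa b^{d/2}$. Together with $V_j\le\kappa\bar w$, this proves the lemma. □

## 7. Rare transitions of diffusions with small noise

Consider

$$dX=a(s,X)\,ds+\sqrt\varepsilon\,dW(s),\qquad\varepsilon\to0,\tag{7.1}$$

where $a$ is bounded with bounded derivatives of all orders and $x,y,T$ are fixed. In this section $p$ is the density of the diffusion and $\bar p$ is that of its Euler chain. We use (6.2) with

$$n=\lceil\varepsilon^{-3}\rceil,\qquad\Delta=T/n,\qquad v=\varepsilon\Delta,\qquad F_j(z)=z+\Delta a(j\Delta,z).$$

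The reverse chain is then an implicit discretization of the reverse system of Milstein *et al.* (2004). Its weights are bounded uniformly in $\varepsilon$.

Let $S$ be the minimum of the action $\frac12\int_0^T|\dot\gamma-a(s,\gamma)|^2ds$ over paths from $x$ to $y$. For a minimizer $\gamma$, the control $u=\dot\gamma-a(s,\gamma)$ satisfies the Euler–Lagrange equation $\dot u=-(Da)^{\mathrm T}u$. In particular, $u$ never vanishes if $S>0$.

We use the theorem of Freidlin and Wentzell (1998): the solution of (7.1) satisfies a large deviation principle in the uniform topology, at speed $1/\varepsilon$, whose rate function is the action and has compact level sets.

### 7.1. The density and its discretization

**Lemma 7.1.** *We have $\varepsilon\log p\to-S$ and $\bar p/p=1+O(\sqrt\varepsilon)$. The total variation distance between $B$ and the law of the diffusion bridge on the grid is $O(\sqrt\varepsilon)$.*

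*Proof.* Let $Z$ be the Brownian bridge with variance parameter $\varepsilon$ from $(T-\theta,z)$ to $(T,y)$. By Girsanov's formula for bridges (see Delyon and Hu 2006), the diffusion density between these points is $\varphi_{\varepsilon\theta}(y-z)\,\mathrm Ee^\Gamma$, where

$$\Gamma=\frac1\varepsilon\int a(s,Z)\cdot dZ-\frac1{2\varepsilon}\int|a(s,Z)|^2ds.$$

The diffusion bridge has density proportional to $e^\Gamma$ with respect to the law of $Z$.

We have $dZ=m_s\,ds+\sqrt\varepsilon\,dW$, where $m_s=(y-Z_s)/(T-s)$ is Gaussian with mean $(y-z)/\theta$ and covariance at most $\varepsilon I/(T-s)$. By Minkowski's inequality, $\int|m_s-\mathrm Em_s|\,ds$ has $L^q$ norm at most $C\sqrt{\varepsilon\theta q}$ for all $q\ge2$. It is therefore sub-Gaussian. Since $a$ is bounded,

$$\mathrm Ee^{t\Gamma}\le C\exp\{C(|y-z|+\theta)/\varepsilon\},\qquad|t|\le2.\tag{7.2}$$

As $\mathrm Ee^\Gamma\ge1/\mathrm Ee^{-\Gamma}$, this bounds the density from both sides.

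Apply the Chapman–Kolmogorov equation at time $T-\theta$. The process is within $\theta$ of $\gamma(T-\theta)$ with probability at least $e^{-(S+o(1))/\varepsilon}$. From there, (7.2) gives a density at least $e^{-C\theta/\varepsilon}$ for small $\varepsilon$. Hence $\liminf\varepsilon\log p\ge-S$.

For the upper bound, fix $\delta>0$. If $\theta$ is small enough, points with $|z-y|>\delta$ contribute at most $e^{-(S+1)/\varepsilon}$, by (7.2). From the other points the density is at most $e^{(C\delta+C\theta+o(1))/\varepsilon}$. By compactness of level sets, the least action needed to reach them has lower limit at least $S$ as $\delta,\theta\to0$. This proves the first assertion.

Now take $\theta=T$ and $z=x$. The Euler chain has the same representation with an exponent $\bar\Gamma$ in which $a(s,Z_s)$ is frozen at the preceding grid point, and (7.2) also holds for $\bar\Gamma$. Put $q=1/\varepsilon$. Freezing changes the integrand by $O(\sqrt\Delta)$ in $L^{2q}$, and $\|m_s\|_{2q}\le C(T-s)^{-1/2}$. The Burkholder–Davis–Gundy inequality, with constant $C\sqrt q$, gives

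$$\|\Gamma-\bar\Gamma\|_q\le C\sqrt\Delta/\varepsilon\le C\sqrt\varepsilon.$$

With $\Phi=e^\Gamma+e^{\bar\Gamma}$, Hölder's inequality, interpolation and (7.2) yield

$$\mathrm E|e^\Gamma-e^{\bar\Gamma}|\le\|\Gamma-\bar\Gamma\|_q\,\|\Phi\|_1\Big(\frac{\|\Phi\|_2}{\|\Phi\|_1}\Big)^{2/q}\le C\sqrt\varepsilon\,\|\Phi\|_1.$$

Both remaining assertions follow. □

### 7.2. The critical sample size

Call an estimator *trajectory-based* if it depends on the drift only through the sampled trajectories, their weights, and the values of $a$ and its derivatives at the sampled space-time points. It need not be linear or unbiased. The estimator $\hat p$, together with its pilot sample, is trajectory-based. We call an estimator *consistent* if its ratio to $p$ tends to one in probability.

**Theorem 7.1.** *Let $S>0$, $\varepsilon\log N\to\mu$ and $\varepsilon\log M\to\nu$.*

(a) *If $\mu,\nu>0$ and $\mu+\nu>S$, then $\hat p/p\to1$ in $L^2$. If also $N=M$, then*

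$$\operatorname{var}\hat p/p^2\le p^{-1/2+o(1)}/N.$$

(b) *If $\mu+\nu<S$, there is a smooth, compactly supported perturbation of $a$, independent of $\varepsilon$ and arbitrarily small in any given $C^k$ norm, such that no trajectory-based estimator is consistent for both drifts.*

*Proof.* (a) By Lemmas 6.1 and 7.1, both $c_n$ and $\Lambda$ are bounded by powers of $1/\varepsilon$. Apply (6.1) to the Euler chain and use $\bar p/p\to1$.

(b) Put $A(s)=\frac12\int_0^s|u|^2$ and choose $s_0$ with $\mu<A(s_0)<S-\nu$. Since $\gamma$ is a minimizer, reaching the point $P=(s_0,\gamma(s_0))$ from $(0,x)$ costs at least $A(s_0)$. Going from $P$ to $(T,y)$ costs at least $S-A(s_0)$. By compactness of level sets, there are $\eta>0$ and a closed space-time ball $O$ about $P$ for which the corresponding costs exceed $\mu+\eta$ and $\nu+\eta$.

The reverse diffusion has drift $-a(T-s,\cdot)$, so its action on a reversed path equals the original action. By Gronwall's inequality, each discretized trajectory differs from its diffusion by at most a constant times $\Delta$ plus a constant times the largest oscillation of $\sqrt\varepsilon W$ over a step. This exceeds a fixed positive number with probability $O(ne^{-c/(\varepsilon\Delta)})$. The large deviation upper bound therefore applies to both chains. Consequently, with probability tending to one, none of the $N+M$ trajectories visits $O$.

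Let $\chi\ge0$ be smooth, positive at $P$, and supported in the interior of $O$ at times when $u(s)\cdot u(s_0)>0$. Put $\tilde a=a+\vartheta\chi u(s_0)$. For small $\vartheta>0$ this strictly lowers the action of $\gamma$. Lemma 7.1 gives $\tilde p/p\to\infty$.

Drive both models by the same Gaussian variables. When no trajectory visits $O$, all inputs of the estimator coincide. It therefore cannot be consistent in both models. □

Taking $\nu=0$ in (b) shows that forward trajectories alone require $N\ge p^{-1+o(1)}$.

### 7.3. The loss caused by a common meeting time

Let $r(s,z)$ and $h(s,z)$ be the forward and backward densities of (7.1). Index the reverse diffusion and its weight by the original time. The constant in (6.9) of Milstein *et al.* (2004) is

$$D(t^*)=\operatorname{var}h(t^*,X(t^*))+\operatorname{var}\{r(t^*,Y(t^*))\mathcal Y(t^*)\}.$$

**Theorem 7.2.** (a) *For every drift with $S>0$ there is $c>0$ such that, for small $\varepsilon$,*

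$$\inf_{t^*}D(t^*)/p^2\ge p^{-1/2-c}.$$

(b) *For every $\beta<1$ there is a one-dimensional example of (7.1), with $S>0$, in which no meeting rule with path-independent weights $w_j$ is consistent when $N=M\le p^{-\beta}$.*

Part (b) covers every common meeting time and every convex combination of such estimators, including those selected from independent trial runs.

*Proof.* (a) Choose $s_0$ with $A(s_0)=S/2$. By the martingale property, the first variance in $D$ is non-decreasing in $t^*$ and the second is non-increasing. It suffices to bound each of them at $s_0$.

Let $\psi$ be smooth, with $\psi(0)=\psi(T)=0$ and $\psi(s_0)=u(s_0)$. By the Euler–Lagrange equation, the actions of $\gamma+\vartheta\psi$ before and after $s_0$ are

$$A^+=S/2+\vartheta|u(s_0)|^2+O(\vartheta^2),\qquad A^-=S/2-\vartheta|u(s_0)|^2+O(\vartheta^2).$$

For small $\vartheta>0$ we have $A^++2A^-<3S/2$. This inequality persists, uniformly, for nearby paths through all points of a small ball at time $s_0$. Apply Lemma 7.1 on the two subintervals and then Fatou's lemma. For some $c'>0$ and all small $\varepsilon$,

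$$\int r(s_0,z)h(s_0,z)^2dz\ge e^{-(3S/2-c')/\varepsilon}.$$

Taking $\vartheta<0$ gives the same bound for $\int r^2h$. Since $\mathcal Y$ is bounded below, $\mathrm E[r^2\mathcal Y^2]$ is at least a constant times $\int r^2h$. The subtracted terms $p^2$ are negligible, which proves (a).

(b) Choose $\eta\in(0,1/8)$ with $1-7\eta\ge\beta$. Put $\theta=\eta^2/16$, $T=2+\theta$, $x=y=0$ and

$$a(s,z)=-\chi(s)\psi(z).$$

Here $\chi\ge0$ is smooth, supported in $(1,1+\theta)$, symmetric about $T/2$, and has integral 4. The function $\psi\ge0$ is smooth and even, equals one on $[-1+\eta,1-\eta]$, and vanishes outside $(-1,1)$.

A short gust thus sweeps the interval to the left, and $S>0$. Staying at zero, following the gust and then returning linearly costs at most $1/2$, so $S\le1/2$.

Put $j_1=\lfloor1/\Delta\rfloor$, $s_1=j_1\Delta$, $s_2=T-s_1$, and

$$E_1=\{\omega(s_1)\ge1-2\eta\},\qquad E_2=\{\omega(s_2)\le-1+2\eta\}.$$

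Suppose that a diffusion path lies in neither set and that $\sqrt\varepsilon W$ oscillates by less than $\eta$ on $[s_1,s_2]$. Since $a\le0$, the path cannot rise by $\eta$ there. It must therefore stay in $(-1+\eta,1-\eta)$. But then the drift moves it by $-4$, a contradiction.

An oscillation of size $\eta$ has probability at most $2e^{-1/\varepsilon}$, because $s_2-s_1\le2\theta$ for small $\varepsilon$. Paths outside $E_1\cup E_2$ thus contribute $O(\varepsilon^{-1/2}e^{-1/\varepsilon})=o(p)$ to the density.

The map $\omega(s)\mapsto-\omega(T-s)$ preserves the Brownian bridge and interchanges $E_1$ and $E_2$. In Stratonovich form,

$$\Gamma=\frac1\varepsilon\int a\circ d\omega-\frac1{2\varepsilon}\int a^2ds-\frac12\int\partial_za\,ds.$$

The first two terms are invariant under this map, and the third is bounded uniformly in $\varepsilon$. Hence $E_1$ and $E_2$ have comparable bridge probabilities. By Lemma 7.1, $B(E_1),B(E_2)\ge c_0>0$ for small $\varepsilon$.

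Now let $N=M\le p^{-\beta}$, so that $N\le e^{(1/2-3\eta)/\varepsilon}$ for small $\varepsilon$. A forward trajectory lies in $E_1$ with probability at most $e^{-(1/2-2\eta)/\varepsilon}$. The same bound holds for a reverse trajectory and $E_2$. With probability tending to one, therefore, no path joined at $j\ge j_1$ lies in $E_1$, and none joined at $j<j_1$ lies in $E_2$.

On this event $\hat p_w$ equals the sum (2.2) with those paths excluded. Because the $w_j$ do not depend on the path, (2.1) shows that this non-negative sum has mean at most $(1-c_0)\bar p$. By Fatou's lemma, $\hat p_w$ is not consistent. □

*Remark 7.1.* Section 5 applies to the Euler chain of any equation (1.1). The exponents in this section are proved only for additive noise. Theorem 7.1(b) concerns independent trajectories of the given forward and reverse systems. It does not restrict splitting, or importance sampling based on a computed minimizer.

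## 8. Implementation and numerical complexity

It is unnecessary to evaluate $\hat w_j$ for all $nNM$ triples. Suppose that the row sums $\sum_lV_j(X^i,Y^l)$ are available for all $i,j$. These are the inner sums of the classical estimator at the $n$ possible meeting times. Put

$$\Sigma=\frac1{NM}\sum_{i,l,j}V_j(X^i,Y^l).$$

Draw $J$ triples $(i,l,j)$ independently, with probabilities proportional to $V_j(X^i,Y^l)$. Let $\check p$ be $\Sigma$ times the average of $\hat w_j(X^i\oplus_jY^l)$ over the draws, with $\check p=0$ if $\Sigma=0$.

**Lemma 8.1.** *The estimator $\check p$ is unbiased for the density $p$ of the chain, and $\mathrm E|\check p-\hat p|\le p\sqrt{n/J}$.*

*Proof.* Given all trajectories, $\check p$ has mean $\hat p$. Its conditional variance is at most $\Sigma\hat p/J$, because $0\le\hat w_j\le1$. Now use the Cauchy–Schwarz inequality and $\mathrm E\Sigma=np$. □

Given the row sums, drawing one triple and evaluating its weight costs $O(n(N+M))$ operations. Thus $J\ge n/\eta^2$ draws add at most $\eta$ to the relative error, at a cost linear in the sample sizes.

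For the steps (6.2), the row sums form $n$ Gauss transforms. In fixed dimension, the algorithm of Greengard and Strain (1991) computes each transform with absolute error $\iota M\kappa\bar w$ in $(N+M)$ times a power of $\log(NM/\iota)$ arithmetic operations. Using these approximate sums, truncated at zero, changes the conditional mean of $\check p$ by at most $n\iota\kappa\bar w$. In the setting of Section 7 it suffices to take $\iota=e^{-C/\varepsilon}$ with $C>S$. The total arithmetic cost is then $(N+M)$ times a power of $1/\varepsilon$, so the square-root law holds for computational work as well as for sample size.
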